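\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.8cm]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\MAX}{\mathrm{MAX}}
\newcommand{\DOM}{\mathrm{DOM}}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\load}{load}
\DeclareMathOperator{\cost}{cost}

\title{The maximum of $k$ binary numbers takes $n^{\Theta(k)}$ ReLU gates in one hidden layer, assuming a wire lower bound for the Hadamard transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mukherjee and Basu observed that one hidden layer of ReLU gates cannot compute the maximum of three real numbers, although it can compute every function of Boolean inputs. We ask how much of this obstruction survives when the numbers are given in binary. For exact computation with unrestricted real weights we show the following.
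\begin{itemize}
\item The maximum of $k$ numbers of $n$ bits each is a weighted sum of $4k(n+1)^{k-2}$ ReLU gates. Under the assumption below, it needs $n^{k/8-2}$ gates for every fixed $k$ and all large $n$.
\item Every circuit of $g$ ReLU gates on $\nu$ Boolean inputs can be flattened to one hidden layer of $\nu^{O(g)}$ gates. Under the same assumption the exponent must be linear in $g$, even for Boolean functions computed with two hidden layers.
\end{itemize}
The assumption is that there is no $q<1$ for which the Hadamard transform of order $N$ has linear circuits of every depth $d$ with $N^{1+O(q^d)}$ wires, for infinitely many $N$. Tomar has derived a stronger statement from a theorem in a 2026 OpenAI preprint. Along the way we show, under the same assumption, that linear data structures for $k$-dimensional prefix sums need time polylogarithmic in the side of the grid, with exponent $\Omega(k)$, however large their coefficients are.
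\end{abstract}

\section{Introduction}

A ReLU gate applies $\relu(z)=\max\{0,z\}$ to an affine function of its inputs. The maximum of several numbers is a standard test of what depth does for circuits of such gates. Over the reals, Mukherjee and Basu \cite[Proposition 2.2]{MB} showed that no circuit with one hidden layer computes $\max\{0,x_1,x_2\}$. Later work on real inputs includes \cite{HBDS,Saf}, and two hidden layers are now known to simulate any number of layers \cite{BHRSY}.

Mukherjee and Basu set their example against the Boolean case, where one hidden layer computes every function, with up to exponentially many gates \cite[Lemma 2.1]{MB}. In particular it computes the maximum once the gates may weight the binary digits of the numbers separately. This paper asks how many gates that takes. More generally, we ask for the cost of flattening a circuit that has only a constant number of gates.

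Several lower bounds are known for one hidden layer with unrestricted weights. For Andreev's function, with a threshold gate at the output, there is an almost linear bound for ReLU gates \cite{MB} and a bound with exponent about $3/2$ for threshold gates \cite{KW}. Williams \cite{Wil} proved superpolynomial bounds against sums of ReLU gates for a function in nondeterministic quasi-polynomial time. Tomar \cite{Tom}, assuming a theorem of \cite{OAI}, proved exponential bounds against such sums for set disjointness. None of these results concerns a function computed by a constant number of gates. For such functions we know of no earlier superlinear bound, with or without the theorem of \cite{OAI}. Assuming one consequence of that theorem, we obtain polynomial bounds of arbitrarily large degree, and the degree is correct up to a constant factor.

A \emph{Sum-of-ReLU} circuit is an expression $\sum_{i=1}^s c_i\relu(\ell_i(x))$ with real coefficients $c_i$ and real affine functions $\ell_i$. For $f:\{0,1\}^\nu\to\R$, let $\size(f)$ be the least $s$ for which such a circuit equals $f$ on every input. Using $\{-1,1\}$ for the inputs would change nothing. We write $[E]$ for the indicator of a condition $E$, $|u|$ for the number of nonzero entries of a vector $u$, and $I_Z$ for the identity matrix of order $Z$. A square matrix is \emph{$s$-sparse} if each row and each column has at most $s$ nonzero entries. It is \emph{monomial} if each row and each column has exactly one. Logarithms are to base two.

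\section{Statement and discussion of results}

\paragraph{Flattening over Boolean inputs.}
We study two functions. The second is a Boolean-valued relative of the first.

\begin{definition}[Maximum and dominance]
For integers $X_i,Y_i\in\{0,\dots,2^n-1\}$, each given by its $n$ binary digits, put
\[
\MAX_{k,n}(X_1,\dots,X_k)=\max_i X_i,\qquad
\DOM_{k,n}(X_1,\dots,X_k,Y_1,\dots,Y_k)=\prod_{i=1}^k[X_i\ge Y_i].
\]
Let $D_{k,n}$ be the matrix of $\DOM_{k,n}$, with rows indexed by $(X_1,\dots,X_k)$ and columns by $(Y_1,\dots,Y_k)$.
\end{definition}

Both have circuits of $O(k)$ ReLU gates, whatever $n$ is. For dominance, $k+1$ gates in two hidden layers suffice:
\begin{equation}\label{eq:two}
\DOM_{k,n}=\relu\Big(1-\sum_{i=1}^k\relu(Y_i-X_i)\Big).
\end{equation}
Splitting threshold gates into linear equations, as Hansen and Podolskii do \cite{HP}, gives polynomial upper bounds. The routine proof is in Appendix~\ref{app:upper}.

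\begin{prop}\label{prop:upper}
For $k\ge2$ we have $\size(\MAX_{k,n})\le4k(n+1)^{k-2}$ and $\size(\DOM_{k,n})\le4(n+1)^{k-1}$. If a function $f$ of $\nu\ge2$ bits is computed by a circuit of any depth with $g\ge1$ ReLU gates and a weighted sum at the output, then $\size(f)\le\nu^{O(g)}$.
\end{prop}

\paragraph{The exponent has to grow.}
Our lower bounds rest on one statement about linear circuits. Such a circuit is a directed acyclic graph in which every non-input node computes a real linear combination of its predecessors. Its depth is the largest number of wires on a path. Let $H_2=\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$, and let $H_N=H_2^{\otimes\log N}$ when $N$ is a power of two.

\begin{definition}[Assumption H]
Let $w_d(N)$ be the least number of wires in a linear circuit of depth at most $d$ for $H_N$, and put
\[
\eta_d=\liminf_{N\to\infty}\frac{\log w_d(N)}{\log N}-1 .
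\]
\emph{Assumption H} says that there is no $q<1$ with $\eta_d=O(q^d)$ as $d\to\infty$.
\end{definition}

The result quoted as Theorem~\ref{thm:tomar} below gives $\eta_d\ge1/(2d^2)$, which is much more than we need. It rests on two recent preprints, so we keep the assumption visible in every statement that uses it.

\begin{theorem}\label{thm:main}
Suppose Assumption H holds.
\begin{enumerate}
\item For every $\epsilon\in(0,\frac14)$ there is an $n_0$ such that, for all $n\ge n_0$ and all $k\ge2$,
\[
\size(\DOM_{k,n})\ge n^{(\frac14-\epsilon)\lfloor k/2\rfloor-1}.
\]
\item For every fixed $k\ge3$, as $n\to\infty$,
\[
\size(\MAX_{k,n})\ge n^{\frac14\lfloor (k-1)/2\rfloor-1-o(1)}.
\]
\end{enumerate}
\end{theorem}

Under Assumption H, the exponent for the maximum therefore lies between $k/8-5/4$ and $k-2$. By \eqref{eq:two}, the exponent $O(g)$ in Proposition~\ref{prop:upper} is then optimal up to a constant factor. The theorem concerns exact computation by a weighted sum, and it does not cover a threshold gate at the output. Our proof does not give an explicit $n_0$.

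\paragraph{The method.}
We bound the following measure, which is the degree of a depth-two linear circuit as studied by Alman and Li \cite{AL}.

\begin{definition}[Load]
The \emph{load} of a real matrix $A$ is the least $\rho$ for which $A=\sum_i u_iv_i^{T}$, with every row index in the support of at most $\rho$ of the $u_i$ and every column index in the support of at most $\rho$ of the $v_i$.
\end{definition}

\begin{theorem}\label{thm:load}
Suppose Assumption H holds. For every $\epsilon\in(0,\frac14)$ there is an $n_0$ such that, for all $n\ge n_0$ and all $\kappa\ge1$,
\[
\load(D_{2\kappa,n})\ge n^{(\frac14-\epsilon)\kappa}.
\]
\end{theorem}

Multiplication by $D_{k,n}$ computes all prefix sums of an array $z$ on a $k$-dimensional grid of side $2^n$. A linear data structure for this task stores the numbers $\langle v_i,z\rangle$. The load is then the least possible worst-case number of cells touched by an update or a query. Lower bounds whose exponent grows with $k$ were known for bounded coefficients \cite{Lar}. Without such a restriction, the bounds we know of are about quadratic in $n$ \cite{Pat}.

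Theorem~\ref{thm:load} cannot be proved by finding a hard matrix from \cite{Tom} inside $D_{k,n}$. Every submatrix of order $M$ has load $O(\log M)^k$. So a submatrix of load $M^{\Omega(1)}$ has order bounded in terms of $k$ alone. We show instead that \emph{many copies} of an arbitrary sparse matrix can be written using \emph{products} of two dominance matrices. We apply this to a sparse matrix that is almost as hard as its sparsity permits. If dominance had small load, that matrix would reduce to a much sparser one, which is impossible. Assumption H serves only to show that some sparse matrix is hard at all. This is why the constant $\frac14$ does not depend on the values of $\eta_d$.

We end with the source of the assumption. Tomar's \emph{Hypothesis F} is the statement that Theorem 1.2 of \cite{OAI}, on Euclidean flats in the asymptotic spectrum of tensors, holds in dimension two.

\begin{theorem}[{\cite[Theorem B]{Tom}}, for the matrices $H_N$ over $\R$]\label{thm:tomar}
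Assume Hypothesis F. For $d\ge2$, every linear circuit of depth $d$ with $w$ wires that computes $H_N$ satisfies
\[
2dw\,(\log(dw)+1)^{2d-2}\ge N^{E_d},\qquad E_d=\frac{1+\sqrt{(d-1)^2+1}}{d}.
\]
\end{theorem}

Since $E_d\ge1+1/(2d^2)$, Hypothesis F implies Assumption H. We use nothing else from \cite{Tom,OAI}.

\section{From ReLU gates to dominance matrices (Proof of Theorem~\ref{thm:main})}

A \emph{pullback} of a matrix $A$ is a matrix with entries $A(\phi(x),\psi(y))$, for any maps $\phi$ and $\psi$. The following facts are immediate from the definition of load. Load is subadditive. It does not increase when we take a pullback, multiply on either side by a monomial matrix, or take a Kronecker product with an identity matrix.

The first claim is the usual dyadic decomposition of a gate. Versions of it appear in \cite{AY,HMRSS,Tom}.

\begin{claim}\label{cl:gate}
$\load(D_{k,n})\le2(kn+1)\size(\DOM_{k,n})$.
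\end{claim}

\begin{proof}
The matrix of one gate has entries $\relu(\alpha(x)+\beta(y))$. Order its $2^{kn}$ rows by decreasing $\alpha(x)$. The positive entries of each column form an initial segment. Split this segment into dyadic intervals of distinct lengths. For a dyadic interval $U$, let $V_U$ be the set of columns that use it.

The rectangles $U\times V_U$ partition the positive entries, and each row and each column meets at most $kn+1$ of them. On a rectangle the matrix equals $\alpha(x)+\beta(y)$, which has rank at most two. So one gate has load at most $2(kn+1)$. Now sum over the gates.
\end{proof}

\begin{claim}\label{cl:max}
If $m\ge kn+1$, then $\size(\DOM_{k,n})\le2\size(\MAX_{k+1,m})$.
\end{claim}

\begin{proof}
Let $X$ be the integer obtained by concatenating the digits of $X_1,\dots,X_k$. Let $X^{(i)}$ be the same concatenation with $Y_i$ in place of $X_i$. Then $X\ge X^{(i)}$ exactly when $X_i\ge Y_i$. Hence
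\[
\DOM_{k,n}=\max\{2X+1,2X^{(1)},\dots,2X^{(k)}\}-\max\{2X,2X^{(1)},\dots,2X^{(k)}\}.
\]
Every digit of every argument is an input bit or a constant. Substituting these into a Sum-of-ReLU circuit gives a Sum-of-ReLU circuit with the same number of gates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} from Theorem~\ref{thm:load}]
Put $\kappa=\lfloor k/2\rfloor$, so that $\DOM_{2\kappa,n}$ is a restriction of $\DOM_{k,n}$. By Claim~\ref{cl:gate} and Theorem~\ref{thm:load} with $\epsilon/2$ in place of $\epsilon$,
\[
\size(\DOM_{k,n})\ge\frac{n^{(\frac14-\frac\epsilon2)\kappa}}{6\kappa n}.
\]
Once $n^{\epsilon/2}\ge6$ we have $n^{\epsilon\kappa/2}\ge6\kappa$, which proves part 1. For part 2, apply Claim~\ref{cl:max} and part 1 to $k-1$ comparisons of $\lfloor(n-1)/(k-1)\rfloor$ bits each, with $\epsilon$ arbitrarily small.
\end{proof}

\section{Lower bounds on the load of dominance matrices (Proof of Theorem~\ref{thm:load})}

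Fix $\theta\in(0,\frac13)$. For a matrix $A$, let $\cost(A)$ be the least value of $\sum_i(|u_i||v_i|)^\theta$ over all decompositions $A=\sum_iu_iv_i^T$. Costs of this form are used in \cite{AL,Tom}. We amortize the cost over copies and over Kronecker powers, in the manner of asymptotic tensor rank. For a square matrix $A$ of order $N$, put
\[
c(A)=\inf_{Z\ge1}\frac{\cost(I_Z\otimes A)}{ZN},\qquad
\tau(A)=\lim_{t\to\infty}c(A^{\otimes t})^{1/t}.
\]

\begin{claim}\label{cl:tau}
The limit exists and is unchanged by permuting rows or columns. Moreover, for $A$ and $A'$ of order $N$:
\begin{enumerate}
\item $\tau(A)\le\cost(A)/N$, and $\tau(A)\le s$ if $A$ is $s$-sparse;
\item $\tau(I_Z\otimes A^{\otimes\kappa})=\tau(A)^\kappa$;
\item $\tau(A+A')\le\tau(A)+\tau(A')$.
\end{enumerate}
\end{claim}

The proof is in Appendix~\ref{app:tau}. The theorem follows from three lemmas, of which only the last uses Assumption H.

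\begin{lemma}[Sparse matrices from dominance]\label{lem:embed}
Let $s\ge1$ be an integer with $(2s)^{2s}<2^n$, let $A$ be $s$-sparse, and let $\kappa\ge1$. For some $Z$, after permuting rows and columns, $I_Z\otimes A^{\otimes\kappa}$ is a sum of $2^\kappa$ products $LR$. In each product the inner dimension is at most the order of $LR$, and both factors have load at most $4^\kappa\load(D_{2\kappa,n})$.
\end{lemma}

\begin{lemma}[Splitting a product]\label{lem:split}
Put $p=4(1-\theta)/(1-3\theta)$. Let $L$ be an $N\times N'$ matrix and $R$ an $N'\times N$ matrix, where $N'\le N$. If both have load at most $\rho$, where $\rho\ge1$, then $LR=S+T$ with $S$ being $\rho^p$-sparse and $\cost(T)\le4N$.
\end{lemma}

\begin{lemma}[Removing the copies]\label{lem:pos}
Under Assumption H, $\tau(H_2)>1$ for every $\theta\in(0,\frac13)$.
\end{lemma}

We first deduce the theorem, and then prove the lemmas.

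\begin{proof}[Proof of Theorem~\ref{thm:load}]
Take $\theta=\epsilon$, and define
\[
\gamma=\sup\Big\{\frac{\log\tau(A)}{\log s}\ :\ s\ge2\text{ an integer},\ A\text{ an $s$-sparse matrix with }\tau(A)>0\Big\}.
\]
Claim~\ref{cl:tau} gives $\gamma\le1$, and Lemma~\ref{lem:pos} gives $\gamma>0$. Thus every $s$-sparse matrix has $\tau\le s^\gamma$, for any real $s\ge2$. We can also fix an integer $s_0\ge2$ and an $s_0$-sparse matrix $A_0$ with $\tau(A_0)\ge s_0^{(1-\theta)\gamma}$. These choices depend only on $\epsilon$.

For large $n$, let $t$ be the largest integer with $2s_0^t\le n/\log n$. Put $s=s_0^t$ and $A=A_0^{\otimes t}$. Then $A$ is $s$-sparse, and
\[
\tau(A)\ge s^{(1-\theta)\gamma},\qquad (2s)^{2s}<2^n,\qquad s>\frac{n}{2s_0\log n}.
\]
Put $\rho=4^\kappa\load(D_{2\kappa,n})\ge4$ and apply Lemma~\ref{lem:embed}. By Lemma~\ref{lem:split} and Claim~\ref{cl:tau}, each of the $2^\kappa$ products satisfies
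\[
\tau(LR)\le\tau(S)+\tau(T)\le\rho^{p\gamma}+4\le5\rho^{p\gamma}.
\]
Using Claim~\ref{cl:tau} again,
\[
s^{(1-\theta)\gamma\kappa}\le\tau(I_Z\otimes A^{\otimes\kappa})\le2^\kappa\cdot5\rho^{p\gamma}\le10^\kappa\rho^{p\gamma}.
\]
Raise both sides to the power $1/(p\gamma)$. Since $(1-\theta)/p=(1-3\epsilon)/4$, we obtain
\[
\load(D_{2\kappa,n})\ge\Big(\tfrac14\cdot10^{-1/(p\gamma)}\,s^{(1-3\epsilon)/4}\Big)^\kappa .
\]
The expression in parentheses does not depend on $\kappa$, and it exceeds $n^{1/4-\epsilon}$ for all large $n$.
\end{proof}

The next proof combines two familiar devices. One is the commutation relation between the up and down operators of a graded poset (compare \cite{Sta}), to which we add matrix weights. The other is digit reversal, which turns incidences in a grid of high dimension into incidences between points and boxes in the plane, as in range searching \cite{Cha}.

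\begin{proof}[Proof of Lemma~\ref{lem:embed}]
Let $A$ have order $M$, and put $B=2s$. By K\H{o}nig's edge-colouring theorem, $A$ is a sum of $s$ matrices, each supported within a permutation matrix. Every real number is a sum of two nonzero reals. Hence
\[
A=w_0+\dots+w_{B-1}
\]
with every $w_b$ monomial, and therefore invertible. On the space $(\R^M)^{\otimes B}$, write $w_b^{(i)}$ and $A^{(i)}$ for $w_b$ and $A$ acting on the $i$-th factor. Matrices acting on different factors commute.

\paragraph{The identity.}
Consider strings of length $B$ over $\{0,\dots,B-1,*\}$. A \emph{point} has no star and a \emph{line} has one star. A \emph{plane} has two stars, one designated as first and the other as second. There are $B^B$ points, $B^B$ lines, and $B(B-1)B^{B-2}<B^B$ planes. Write $z\prec z'$ if $z'$ arises from $z$ by replacing one digit with a star. For any string $z$, put
\[
w(z)=\prod_{i:\,z_i\ne*}w_{z_i}^{(i)} .
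\]
This is a monomial matrix. With $\pi$ ranging over points, $\lambda,\mu$ over lines, and $\xi$ over planes, define four block matrices:
\begin{align*}
L_0(\lambda,\pi)&=[\pi\prec\lambda]\;w(\lambda)^{-1}w(\pi),\\
R_0(\pi,\mu)&=[\pi\prec\mu]\;I,\\
L_1(\lambda,\xi)&=[\lambda\prec\xi,\text{ and the star of $\lambda$ is the first star of $\xi$}]\;I,\\
R_1(\xi,\mu)&=[\mu\prec\xi,\text{ and the star of $\mu$ is the second star of $\xi$}]\;w(\xi)^{-1}w(\mu).
\end{align*}
We compute the $(\lambda,\mu)$ block of $L_0R_0-L_1R_1$. Let $\lambda$ have its star at position $i$, and $\mu$ at position $j$.

Suppose $i\ne j$. If the lines differ outside $\{i,j\}$, no point or plane contributes. Otherwise exactly one point contributes. It has $\pi_i=\mu_i$ and gives $w^{(i)}_{\mu_i}$. Exactly one plane also contributes. Its stars are at $i$ and $j$, in that order, and it too gives $w^{(i)}_{\mu_i}$. So the block is zero.

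Suppose $i=j$. Then no plane contributes. The lines share a point only if $\lambda=\mu$, in which case the block is $\sum_bw_b^{(i)}=A^{(i)}$.

Thus $L_0R_0-L_1R_1$ is block diagonal and, after permuting indices, is a direct sum of copies of $A$. Its $\kappa$-th Kronecker power is, up to permutation, $I_Z\otimes A^{\otimes\kappa}$ for some $Z$. This power expands as
\begin{equation}\label{eq:expand}
\sum_{e\in\{0,1\}^\kappa}\pm\,(L_{e_1}\otimes\dots\otimes L_{e_\kappa})(R_{e_1}\otimes\dots\otimes R_{e_\kappa}).
\end{equation}
Neither the points nor the planes outnumber the lines, so the inner dimensions are as required.

\paragraph{The load of the factors.}
Let $P(\pi,\lambda)=[\pi\prec\lambda]$. The weights $w(z)^{\pm1}$ above amount to multiplying on the left and right by monomial matrices. With these removed, $L_0$ and $R_0$ are $P^T\otimes I$ and $P\otimes I$.

The condition in $L_1$ has two parts. The star of $\lambda$ and the first star of $\xi$ must be at the same position. After these stars are replaced by $0$, the resulting point must lie on the resulting line. So $L_1$ is a pullback of $I\otimes P$ for a suitable identity matrix $I$. In the same way, $R_1$ without its weights is a pullback of $I\otimes P^T$. It is therefore enough to bound the load of a Kronecker product of $\kappa$ matrices, each equal to $P$ or $P^T$.

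Let $f(\pi)$ and $f'(\pi)$ be the integers obtained by reading $\pi$ in base $B$, forwards and backwards. Suppose $\lambda$ has its star at $i$. Then $\pi\prec\lambda$ prescribes the leading $i-1$ digits of $f(\pi)$ and the leading $B-i$ digits of $f'(\pi)$. Each of these conditions defines an interval, so
\[
P(\pi,\lambda)=\big([f(\pi)\ge a_1]-[f(\pi)\ge a_2]\big)\big([f'(\pi)\ge a_3]-[f'(\pi)\ge a_4]\big).
\]
Here the integers $a_1,\dots,a_4$ depend only on $\lambda$ and lie between $0$ and $B^B<2^n$. Hence $P$ is a signed sum of four pullbacks of $D_{2,n}$. So is $P^T$, because the map $z\mapsto2^n-1-z$ reverses comparisons.

Since $D_{2,n}^{\otimes\kappa}=D_{2\kappa,n}$, the Kronecker product is a signed sum of $4^\kappa$ pullbacks of $D_{2\kappa,n}$. This bounds the load of every factor in \eqref{eq:expand}.
\end{proof}

The second lemma is a variant of the usual separation of high and low degree nodes in rigidity arguments \cite{Val,Pud}.

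\begin{proof}[Proof of Lemma~\ref{lem:split}]
Write $L=\sum\alpha$ and $R=\sum\beta$ as sums of rank-one terms that witness the load. The \emph{extent} of a term is the larger of its number of nonzero rows and its number of nonzero columns. The extents of all terms of $L$ and $R$ add up to at most $4\rho N$.

Put $a=\rho^{(1+\theta)/(1-3\theta)}$, and call a term \emph{small} if its extent is at most $a$. The sum of the small terms of $L$ has at most $\rho a$ nonzero entries in each row and column, and the same holds for $R$. Let $S$ be the product of these two sums. It is $(\rho a)^2$-sparse, and $(\rho a)^2=\rho^p$.

The remainder $T$ is the sum of the products $\alpha\beta$ in which some factor is not small. Charge each nonzero such product to its factor of larger extent, breaking ties in favour of $\alpha$. Only terms of extent greater than $a$ are charged.

Consider a term $\alpha=uv^T$ of extent $e$. If $\alpha\beta\ne0$, then $\beta$ has a nonzero row in the support of $v$. There are at most $\rho e$ such terms $\beta$. If $\alpha\beta$ is charged to $\alpha$, then $\beta$ has at most $e$ nonzero columns. So the products charged to $\alpha$ add up to a matrix $u\tilde v^T$ with $|u||\tilde v|\le\rho e^3$. The same bound holds for the terms of $R$, by symmetry. Summing over the terms of extent $e>a$ gives
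\[
\cost(T)\le\sum(\rho e^3)^\theta\le\rho^\theta a^{3\theta-1}\sum e\le4\rho^{1+\theta}a^{3\theta-1}N=4N.\qedhere
\]
\end{proof}

In the last lemma, the difficulty is that $\tau$ allows arbitrarily many copies of a matrix, while Assumption H concerns a single copy. We use the batching recursion from Sch\"onhage's work on matrix multiplication \cite{Sch}, and then reduce the depth of the circuit it produces.

\begin{proof}[Proof of Lemma~\ref{lem:pos}]
Suppose $\tau(H_2)\le1$. We show that
\begin{equation}\label{eq:goal}
\eta_{4j+6}\le(1-\theta)^j/\theta\qquad\text{for every }j\ge1 .
\end{equation}
Since $\eta_d$ is nonincreasing in $d$, this contradicts Assumption H.

Fix $j$ and $\delta>0$. By the definition of $\tau$, there are $G=H_M$ with $M\ge2$, an integer $Z$, and a decomposition $I_Z\otimes G=\sum_iu_iv_i^T$ into nonzero terms whose cost is at most $\frac12ZM^{1+\delta}$. Put $e_i=\lceil\log(|u_i||v_i|)\rceil$ and $E=\max_ie_i$. Then
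\begin{equation}\label{eq:seed}
\sum_i2^{\theta e_i}\le ZM^{1+\delta}.
\end{equation}
These data stay fixed while an integer $t$ tends to infinity. Put $W=M^{(2+\delta)t}$.

\paragraph{A deep circuit for $I_{M^t}\otimes G^{\otimes t}$.}
A \emph{task} at stage $r\in\{0,\dots,t\}$ is to apply $G^{\otimes(t-r)}$ to a vector. It has $M^{t-r}$ input nodes, equally many output nodes, and an integer \emph{height}, which its nodes inherit. We start with $M^t$ tasks of height $0$ at stage $0$.

At a stage $r<t$, group the tasks of each height into batches of $Z$, leaving fewer than $Z$ tasks of each height ungrouped. With $G'=G^{\otimes(t-r-1)}$, a batch has to apply
\[
I_Z\otimes G\otimes G'=\sum_i(u_i\otimes I)\,G'\,(v_i^T\otimes I).
\]
For each $i$, a batch of height $h$ creates one \emph{child} task at stage $r+1$, of height $h+e_i$. Each input node of this child receives $|v_i|\le2^{e_i}$ wires from the input nodes of the batch. Each output node of the child sends $|u_i|\le2^{e_i}$ wires to the output nodes of the batch. The ungrouped tasks and the tasks at stage $t$ are \emph{leaves}. A leaf is computed directly, in depth one.

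By \eqref{eq:seed}, the sum of $2^{\theta\cdot\mathrm{height}}$ over the tasks grows by a factor of at most $M^{1+\delta}$ from each stage to the next. Writing $h(y)$ for the height of a node $y$, we get
\begin{equation}\label{eq:pot}
\sum_{\text{input nodes $y$ at stage }r}2^{\theta h(y)}\le M^{t-r}\cdot M^t\cdot M^{(1+\delta)r}\le W .
\end{equation}
The same holds for output nodes. In particular, every height is at most $h_0:=(\log W)/\theta$.

There are at most $W$ leaves at stage $t$, with one wire each. There are at most $t(h_0+1)Z$ other leaves, with at most $M^{2t}\le W$ wires each. So the leaves use $O(t^2W)$ wires.

\paragraph{Reducing the depth.}
Put $h_m=(1-\theta)^mh_0$, and divide the heights into $j+1$ \emph{zones}
\[
[0,h_j],\quad(h_j,h_{j-1}],\quad\dots,\quad(h_1,h_0].
\]
If $h$ lies in a zone with lower endpoint $\ell$, then
\begin{equation}\label{eq:zone}
0\le h-\ell\le\theta h+h_j .
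\end{equation}
Indeed $h\le h_j$ in the lowest zone, and $\ell\ge(1-\theta)h$ in the others.

\emph{Mark} a task, together with its nodes, if it is at stage $0$, or is a leaf, or lies in a different zone from the batch that created it. Remove all unmarked nodes as follows. Replace every path between marked nodes whose interior is unmarked by a single wire carrying the product of its coefficients, and merge parallel wires. The linear map is unchanged.

A path of the deep circuit climbs through input nodes to a leaf, crosses the leaf, and descends through output nodes. Heights are monotone on the way up and on the way down. Each way therefore meets at most $j+2$ marked nodes: one at stage $0$, at most $j$ for changes of zone, and one at the leaf. So the new circuit has depth at most $2j+3$.

To count its wires, take an input node of height $h$ in a zone with lower endpoint $\ell$. Consider the paths of the deep circuit that run backwards from this node and stop at the first marked node. If the node is itself marked, this is just the empty path. We claim that there are at most $2^{h-\ell}$ such paths. For a marked node this is clear. An unmarked node of an $i$-th child has at most $2^{e_i}$ predecessors, all of height $h-e_i$ and in the same zone. The claim follows by induction on the stage.

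Now let $y$ be a marked input node at a positive stage. It has at most $2^E$ predecessors in the deep circuit, all of height at most $h(y)$. By the claim and \eqref{eq:zone}, at most $2^{E+h_j+\theta h(y)}$ wires enter $y$ in the new circuit. By \eqref{eq:pot}, these wires number at most $t\,2^{E+h_j}W$ in total. The wires leaving marked output nodes are counted in the same way, with directions reversed. Since $2^{h_j}=W^{(1-\theta)^j/\theta}$, the new circuit has
\[
O\big(t^2\,W^{1+(1-\theta)^j/\theta}\big)
\]
wires, including those of the leaves.

\paragraph{A single Hadamard transform.}
For $N=M^{2t}$ we have $H_N=(G^{\otimes t}\otimes I_{M^t})(I_{M^t}\otimes G^{\otimes t})$. So two copies of our circuit compute $H_N$ in depth $4j+6$. As $W=N^{1+\delta/2}$, letting $t\to\infty$ gives
\[
1+\eta_{4j+6}\le(1+\delta/2)\big(1+(1-\theta)^j/\theta\big).
\]
Letting $\delta\to0$ proves \eqref{eq:goal}.
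\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AL} J.~Alman and B.~Li. Kronecker powers, orthogonal vectors, and asymptotic spectra. \emph{FOCS}, 2025.

\bibitem{AY} D.~Avraham and A.~Yehudayoff. On blocky ranks of matrices. \emph{Computational Complexity}, 2024.

\bibitem{BHRSY} F.~Brunck, C.~Hertrich, K.~Ruess, J.~Stade and A.~Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587, 2026.

\bibitem{Cha} B.~Chazelle. Lower bounds for orthogonal range searching I: the reporting case. \emph{J. ACM}, 1990.

\bibitem{HMRSS} L.~Hambardzumyan, K.~Myasnikov, A.~Riazanov, M.~Shirley and A.~Shraibman. Spiky rank and its applications to rigidity and circuits. arXiv:2602.23503, 2026.

\bibitem{HP} K.~A.~Hansen and V.~V.~Podolskii. Exact threshold circuits. \emph{CCC}, 2010.

\bibitem{HBDS} C.~Hertrich, A.~Basu, M.~Di~Summa and M.~Skutella. Towards lower bounds on the depth of ReLU neural networks. arXiv:2105.14835, 2021.

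\bibitem{KW} D.~M.~Kane and R.~Williams. Super-linear gate and super-quadratic wire lower bounds for depth-two and depth-three threshold circuits. \emph{STOC}, 2016.

\bibitem{Lar} K.~G.~Larsen. On range searching in the group model and combinatorial discrepancy. \emph{SIAM J. Computing}, 2014.

\bibitem{MB} A.~Mukherjee and A.~Basu. Lower bounds over Boolean inputs for deep neural networks with ReLU gates. arXiv:1711.03073, 2017.

\bibitem{OAI} OpenAI. Euclidean geometry in the asymptotic spectrum of tensors. Preprint, 2026. Cited as described in \cite{Tom}.

\bibitem{Pat} M.~P\u{a}tra\c{s}cu. Lower bounds for 2-dimensional range counting. \emph{STOC}, 2007.

\bibitem{Pud} P.~Pudl\'ak. Communication in bounded depth circuits. \emph{Combinatorica}, 1994.

\bibitem{Saf} I.~Safran. A depth hierarchy for computing the maximum in ReLU networks via extremal graph theory. arXiv:2601.01417, 2026.

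\bibitem{Sch} A.~Sch\"onhage. Partial and total matrix multiplication. \emph{SIAM J. Computing}, 1981.

\bibitem{Sta} R.~P.~Stanley. Differential posets. \emph{J. Amer. Math. Soc.}, 1988.

\bibitem{Tom} T.~S.~Tomar. Lower bounds for inner product and Kronecker powers: composite moduli, threshold gates, and linear circuits of every depth. arXiv:2612.00720, 2026.

\bibitem{Val} L.~G.~Valiant. Graph-theoretic arguments in low-level complexity. \emph{MFCS}, 1977.

\bibitem{Wil} R.~R.~Williams. Limits on representing Boolean functions by linear combinations of simple functions: thresholds, ReLUs, and low-degree polynomials. \emph{CCC}, 2018.

\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

Let $\ell,t,e_1,\dots,e_r$ be affine functions on a Boolean cube. We first show that
\begin{equation}\label{eq:term}
\ell\cdot[t\ge0]\cdot[e_1=\dots=e_r=0]
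\end{equation}
has size at most $4$. Below, $K$ denotes a sufficiently large number, chosen afresh each time.

Since the cube is finite, $e_1=e_2=0$ is equivalent to $Ke_1+e_2=0$. So the equations can be merged into a single equation $e=0$. Next,
\[
[t\ge0][e=0]=[Ke+t\ge0]-[e>0].
\]
Any strict or weak linear inequality on the cube can be written as $t'>0$, with $t'$ affine and nowhere zero on the cube. Then $\ell\cdot[t'>0]=\relu(Kt'+\ell)-\relu(Kt')$. This proves the bound of $4$, also when the inequality in \eqref{eq:term} is strict.

The indicator of a strict or weak comparison of two $n$-bit numbers is a sum of at most $n+1$ indicators of systems of equations. There is one system for each possible position of the leading difference, and possibly one for equality. Expanding all but one comparison writes $\DOM_{k,n}$ as a sum of $(n+1)^{k-1}$ terms of the form \eqref{eq:term}. Similarly,
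\[
\MAX_{k,n}=\sum_{i=1}^kX_i\prod_{j<i}[X_i>X_j]\prod_{j>i}[X_i\ge X_j]
\]
is a sum of at most $k(n+1)^{k-2}$ such terms.

Finally, take a circuit with $g$ ReLU gates, and fix one of the $2^g$ patterns saying which gates have a positive argument. If the earlier gates follow the pattern, the argument of the next gate is a fixed affine function of the input. So the pattern occurs on an intersection of $g$ halfspaces, and the output is affine there. On $\{0,1\}^\nu$, every halfspace is a disjoint union of $\nu^{O(1)}$ solution sets of linear equations \cite[Theorem 7]{HP}. Expanding gives $2^g\nu^{O(g)}=\nu^{O(g)}$ terms of the form \eqref{eq:term}. \qed

\section{Proof of Claim~\ref{cl:tau}}\label{app:tau}

The cost is invariant under permutations of rows and columns, subadditive, and submultiplicative under Kronecker products. Also $\cost(I_{ZZ'}\otimes A)\le Z'\cost(I_Z\otimes A)$. Hence $c$ has the same three properties, and $c(I_Z\otimes A)=c(A)$.

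By Fekete's lemma, the limit defining $\tau(A)$ exists and is at most $c(A)\le\cost(A)/N$. Using one term for each nonzero entry gives $\cost(A)\le sN$ when $A$ is $s$-sparse. This proves part 1. Part 2 follows from $c\big((I_Z\otimes A^{\otimes\kappa})^{\otimes t}\big)=c(A^{\otimes\kappa t})$.

For part 3, fix $\delta>0$. Choose $C$ so that $c(A^{\otimes i})\le C(\tau(A)+\delta)^i$ for all $i\ge0$, and likewise for $A'$. Expanding the Kronecker power and reordering its factors gives
\[
c\big((A+A')^{\otimes t}\big)\le\sum_{i=0}^t\binom ti\,c(A^{\otimes i})\,c\big(A'^{\otimes(t-i)}\big)\le C^2\big(\tau(A)+\tau(A')+2\delta\big)^t .
\]
Take $t$-th roots, let $t\to\infty$, and then let $\delta\to0$. \qed

\end{document}
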